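# A SPECTRAL CRITERION FOR THE OPTIMALITY OF THE CHEN–QIN TEST WITH NONNORMAL HIGH-DIMENSIONAL DATA

Claude

*Autonomous unpublished manuscript*

We determine when the two-sample test of Chen and Qin can be improved by a test that depends only on the distances between observations. The data follow a factor model whose i.i.d. innovations have eight moments and a positive continuous density on an interval. The two covariance matrices may differ, provided $\operatorname{tr}(\Sigma_1\Sigma_2)$ has the same order as $\operatorname{tr}(\Sigma^2)$ for a pooled covariance $\Sigma$. We give a Lindeberg condition on the eigenvalues, implied by $n\operatorname{tr}(\Sigma^4)=o\{\operatorname{tr}^2(\Sigma^2)\}$, under which no such test has larger limiting local power outside a vanishing fraction of directions. This holds even for tests designed for the true innovation density. When $p/n\to\infty$ and $\operatorname{tr}(\Sigma^4)=o\{\operatorname{tr}^2(\Sigma^2)\}$, the condition is also necessary. There are no exceptional directions if the effective dimension is of larger order than $n^2$. For identity loadings and skewed innovations, they exist throughout the range $n\ll p\ll n^2$.

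*Key words and phrases.* Gram matrix, integration by parts, invariant test, large $p$ small $n$, local asymptotic normality, Stein kernel.

**1. Introduction.** Two samples with many more variables than observations are commonly compared through an estimate of the squared distance between their means. Let the samples lie in $R^p$, with sizes $n_1,n_2$, means $\mu_1,\mu_2$ and covariance matrices $\Sigma_1,\Sigma_2$. Put $n=n_1+n_2$ and $\delta=\mu_1-\mu_2$. The problem is to test

$$H_0:\delta=0\quad\text{versus}\quad H_1:\delta\ne0. \tag{1.1}$$

Bai and Saranadasa (1996) dropped the inverse sample covariance from Hotelling's statistic. Chen and Qin (2010) also dropped the squared lengths of the observations. They proved that the resulting statistic $T_n$ is asymptotically normal under a trace condition, however large $p$ may be, and suggested that it contains essentially everything needed for the test. We ask whether this is true in terms of power.

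There is reason for doubt. In fixed dimension one gains by estimating the covariance, and gains again by estimating a nonnormal error density [Stone (1975)]. High-dimensional competitors of $T_n$ use random projections [Lopes, Jacob and Wainwright (2011)], ridge regularization [Li et al. (2020)] or the removal of leading components [Aoshima and Yata (2018)]. Certain kernel and spatial rank tests are known to match the power of $T_n$ in particular models [Ramdas et al. (2015), Chakraborty and Chaudhuri (2017)]. Such comparisons do not bound the power of the whole class of competitors.

The existing bounds rest on explicit likelihoods. For normal data, see Ingster and Suslina (2003), the separation rates of Blanchard and Fermanian (2021) and the maximin powers of Wang (2026). These give a worst-case bound for any model that contains the normal law, but they leave open what can be achieved at a given nonnormal law. Cutting, Paindaveine and Verdebout (2017) combined invariance with Le Cam's theory to prove optimality of the high-dimensional Rayleigh test. We follow that plan, but without the rotational symmetry that makes their invariant likelihood computable.

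We work in the factor model with i.i.d. continuous innovations and comparable covariances, as specified by (C1) and (C2) below. Under a Lindeberg condition on the spectrum, we show that no rotation and translation invariant test improves on $T_n$, apart from a vanishing fraction of the directions of $\delta$. Thus the classical gain from nonnormality disappears, even when the innovation density has infinite Fisher information. Within the regime where $p/n\to\infty$ and the trace condition of Chen and Qin holds, the Lindeberg condition is necessary as well.

The main step is an expansion of the likelihood ratio of the Gram matrix. Approximating that matrix in total variation by one with independent normal entries requires $p\gg n^3$, even for standard normal data [Jiang and Li (2015), Bubeck et al. (2016); see Bubeck and Ganguly (2018) for log-concave data]. With identity loadings, our expansion needs only $p\gg n$. It is obtained by integration by parts. We use Stein's (1986) kernel, and split off a smooth part of each innovation as in the Malliavin calculus of Bally and Caramellino (2016).

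Section 2 describes the model and the class of tests. Section 3 states the main results. Section 4 treats the exceptional directions created by skewness. Proofs are in Section 5.

**2. Invariant tests.** We assume

$$X_{ij}=\mu_i+\Gamma_iZ_{ij},\qquad j=1,\dots,n_i,\quad i=1,2, \tag{2.1}$$

where $\Gamma_i$ is $p\times m$ and $\Gamma_i\Gamma_i'=\Sigma_i$. The loadings and their dimensions may depend on $n$, and all limits are as $n\to\infty$. Define

$$\Sigma=n(\Sigma_1/n_1+\Sigma_2/n_2),$$

with eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. We call $d=\operatorname{tr}(\Sigma^2)/\lambda_1^2$ the effective dimension. Our standing conditions are the following.

(C1) The components of all the $Z_{ij}$ are i.i.d. with a fixed density $f$ that has mean 0, variance 1 and a finite eighth moment. The density is positive and continuous on an open interval, bounded or not, and is zero outside it.

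(C2) The ratio $n_1/n$ has a limit in $(0,1)$, and $\operatorname{tr}(\Sigma_1\Sigma_2)/\operatorname{tr}(\Sigma^2)$ is bounded away from zero.

Condition (C1) covers the standardized normal, gamma, uniform and $t_\nu$ ($\nu>8$) laws. It is stronger than the assumption of Chen and Qin, since it requires full independence and a density. Some continuity is needed. With $\Gamma_i=I_p$ and innovations $\pm1$, all squared distances are integers under $H_0$, so almost every small shift is detectable.

The Chen–Qin statistic and its null variance are

$$T_n=\frac{\sum_{i\ne j}X_{1i}'X_{1j}}{n_1(n_1-1)}+\frac{\sum_{i\ne j}X_{2i}'X_{2j}}{n_2(n_2-1)}-\frac{2\sum_{i,j}X_{1i}'X_{2j}}{n_1n_2},$$

$$\sigma_n^2=\frac{2\operatorname{tr}(\Sigma_1^2)}{n_1(n_1-1)}+\frac{2\operatorname{tr}(\Sigma_2^2)}{n_2(n_2-1)}+\frac{4\operatorname{tr}(\Sigma_1\Sigma_2)}{n_1n_2}\sim\frac{2\operatorname{tr}(\Sigma^2)}{n^2}.$$

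Theorem 1 of Chen and Qin (2010) gives $T_n/\sigma_n\xrightarrow{d}N(0,1)$ under $H_0$ if

$$\operatorname{tr}(\Sigma^4)=o\{\operatorname{tr}^2(\Sigma^2)\}, \tag{2.2}$$

which is equivalent to $d\to\infty$. A shift adds $\|\delta\|^2$ to $T_n$, together with a centered term of variance $4\delta'\Sigma\delta/n$. Let $\xi_\alpha$ be the upper $\alpha$ quantile of $N(0,1)$. Under (2.2), the test that rejects for $T_n>\xi_\alpha\sigma_n$ therefore has limiting power

$$\Phi(\theta-\xi_\alpha)\qquad\text{uniformly over }\ \|\delta\|^2=\theta\sigma_n. \tag{2.3}$$

Any ratio-consistent estimator may replace $\sigma_n$, for example one built from the trace estimators of Li and Chen (2012).

A possibly randomized test is called *invariant* if its rejection probability, given the data, is unchanged when one map $x\mapsto Ox+a$, with $O$ orthogonal, is applied to all observations. These are the tests that depend only on interpoint distances. They include ridge-regularized Hotelling tests, Gaussian random projection tests, and energy, radial kernel, nearest neighbor and spatial rank tests.

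We write $\beta_n(\delta)$ for the power of an invariant test. The test may be tailored to $f$, $\Gamma_1$ and $\Gamma_2$, and its level is constrained only at these true values.

**3. Main results.** The condition that governs optimality is

$$\frac1{\operatorname{tr}(\Sigma^2)}\sum_{r=1}^p\lambda_r^2\,1\{n\lambda_r^2>\epsilon\operatorname{tr}(\Sigma^2)\}\to0\qquad\text{for every }\epsilon>0. \tag{3.1}$$

It implies both (2.2) and $p/n\to\infty$. It holds if

$$n\operatorname{tr}(\Sigma^4)=o\{\operatorname{tr}^2(\Sigma^2)\},$$

which is (2.2) with one extra factor of $n$. If the eigenvalues are bounded away from zero and infinity, (3.1) just says that $p/n\to\infty$. Singular covariances are allowed.

THEOREM 1. *Assume (C1), (C2) and (3.1), and fix $\theta>0$ and $\alpha\in(0,1)$. Consider any invariant tests with $\limsup\beta_n(0)\le\alpha$. Let $L\subset R^p$ be any subspace whose dimension $q$ satisfies $q/n\to\infty$, and let $\delta$ be uniform on $\{\delta\in L:\|\delta\|^2=\theta\sigma_n\}$.*

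(a) $\limsup E\beta_n(\delta)\le\Phi(\theta-\xi_\alpha)$.

(b) *There is a $c>0$ such that, for every $u>0$ and all large $n$,*

$$P\{\beta_n(\delta)>\Phi(\theta-\xi_\alpha)+u\}\le\exp(-cu^2q\sqrt d/n).$$

(c) *If $d/n^2\to\infty$, then*

$$\limsup_{n\to\infty}\ \sup_{\delta\in R^p:\ \|\delta\|^2=\theta\sigma_n}\beta_n(\delta)\le\Phi(\theta-\xi_\alpha).$$

By (2.3), the Chen–Qin test attains these bounds. The exceptional set in (b) may depend on the competing test. Under (c) there is no exceptional set, and the Chen–Qin test is asymptotically uniformly most powerful invariant.

Tests that use the coordinate axes, such as those based on marginal $t$-statistics, are not invariant. They obey the same bound in the least favorable coordinate system.

COROLLARY 1. *Assume (C1), (C2) and (3.1). Consider the loadings $(O\Gamma_1,O\Gamma_2)$, where $O$ ranges over the orthogonal group. Take any tests whose size at $\mu_1=\mu_2=0$ is at most $\alpha+o(1)$, uniformly in $O$. Their infimal power over $O$ and over $\|\mu_1-\mu_2\|^2\ge\theta\sigma_n$ is at most $\Phi(\theta-\xi_\alpha)+o(1)$.*

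This is a maximin statement for each fixed $f$. The next theorem shows that (3.1) cannot be weakened in the large $p$, small $n$ setting.

THEOREM 2. *Assume (C1), (C2), (2.2) and $p/n\to\infty$. If (3.1) fails, there are $\theta>0$, $\alpha\in(0,1)$ and invariant tests such that*

$$\limsup\beta_n(0)\le\alpha\quad\text{and}\quad\limsup E\beta_n(\delta)>\Phi(\theta-\xi_\alpha),$$

*where $\delta$ is uniform on $\{\delta\in R^p:\|\delta\|^2=\theta\sigma_n\}$.*

Theorem 1 comes from a likelihood expansion that is not specific to two samples. In its statement, and in Sections 5.1–5.3, the subscript $i$ labels an observation.

Let $X$ be the $n\times p$ matrix with rows $X_i=\Theta_i+\Gamma_iZ_i$, and let $G=XX'$. Put $\Sigma_i=\Gamma_i\Gamma_i'$ and $t_{ij}=\operatorname{tr}(\Sigma_i\Sigma_j)$. Let $K$ be a nonnegative definite $n\times n$ matrix, and let $P_L$ project onto a subspace of dimension $q$. Denote by $\mathsf P_s$ the law of $G$ when $\Theta$ is centered normal, independent of the $Z_i$, with

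$$E(\Theta_i\Theta_j')=sK_{ij}P_L/q,\qquad0\le s\le1.$$

THEOREM 3. *Let the components of the $Z_i$ satisfy (C1), let $\Sigma$ satisfy (3.1), and let $q/n\to\infty$. Suppose that, for a constant $\kappa\ge1$ and all $i,j$,*

$$\Sigma_i\preceq\Sigma,\qquad t_{ij}\ge\operatorname{tr}(\Sigma^2)/\kappa,\qquad|K_{ij}|\le\kappa\{\operatorname{tr}(\Sigma^2)\}^{1/2}/n.$$

*Define*

$$\Delta=\sum_{i<j}K_{ij}G_{ij}/t_{ij},\qquad\mathcal I_n=\sum_{i<j}K_{ij}^2/t_{ij},$$

*and suppose $\mathcal I_n\to\mathcal I>0$. Then, under $\mathsf P_0$,*

$$\log\frac{d\mathsf P_1}{d\mathsf P_0}=\Delta-\frac{\mathcal I}2+o_p(1)\quad\text{and}\quad\Delta\xrightarrow{d}N(0,\mathcal I).$$

Here $d\mathsf P_1/d\mathsf P_0$ is the density of the absolutely continuous part of $\mathsf P_1$. The expansion is the one that would hold if the $G_{ij}$, $i<j$, were independent $N(sK_{ij},t_{ij})$ variables. It does not involve $f$. For the two-sample problem we shall choose $K$ so that $\Delta=\theta T_n/\sigma_n$ exactly.

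**4. Skewness and gene-set testing.** Expression levels are often skewed, and the genes in a set may respond to a treatment in the same direction. The simulations of Chen and Qin include both features, through gamma innovations and equal shifts. In such a situation the squared lengths omitted from $T_n$ can be informative.

Let $\Gamma_1=\Gamma_2=I_p$, so that $d=p$. Put $k=\lfloor n_1/6\rfloor$ and define

$$U_a=X_{1,3a-2}-\frac{X_{1,3a-1}+X_{1,3a}}2,\qquad w=\sum_{a=1}^k\Big(\|U_a\|^2-\frac{3p}2\Big)U_a. \tag{4.1}$$

Let $\hat\delta$ be the difference of the sample means of the unused observations. The vector $w$ estimates the direction of skewness, and $w'\hat\delta$ is an invariant statistic.

THEOREM 4. *Assume (C1), (C2), $\Gamma_1=\Gamma_2=I_p$ and $p/n\to\infty$. Put $r_n=\min(\sqrt p/n,\ p/n^2)$.*

(a) *If $\|\delta\|^2=o(r_n)$, then $\beta_n(\delta)-\beta_n(0)\to0$ for every sequence of invariant tests.*

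(b) *Suppose that $f$ has nonzero third moment, that $\delta$ is proportional to $(1,\dots,1)'$, and that $\|\delta\|^2/r_n\to\infty$. Then there are invariant tests with $\beta_n(0)\to0$ and $\beta_n(\delta)\to1$.*

When $n\ll p\ll n^2$, an equal shift of skewed data can thus be detected at a distance where the power of the Chen–Qin test tends to its level. This shows that the exceptional set in Theorem 1(b) cannot be removed, and that the order $n^2$ in Theorem 1(c) is sharp. We do not settle whether exceptional directions occur in this range for symmetric nonnormal innovations.

**5. Technical details.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_a$ for the $L^a$ norm. For any array, $|\cdot|$ is the root of the sum of its squared entries. Inequalities are asserted for large $n$.

If $\xi$ has independent standardized components with bounded eighth moments, then

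$$\|\xi'B\xi-\operatorname{tr}B\|_4\le C\|B\|_F,\qquad\big\|\,|B\xi|\,\big\|_8\le C\|B\|_F. \tag{5.1}$$

The first bound follows from Lemma B.26 of Bai and Silverstein (2010). The second follows by applying the first to $B'B$.

In Sections 5.1–5.3 we use the setting of Theorem 3, scaled so that $\operatorname{tr}(\Sigma^2)=1$. Put $Y_i=\Gamma_iZ_i$. By (3.1) we can choose $\varepsilon=\varepsilon_n\to0$, with $\varepsilon\ge n^{-1/2}$, such that

$$\sum_{\lambda_r>\ell}\lambda_r^2\le\varepsilon,\qquad\text{where }\ \ell=\varepsilon/\sqrt n. \tag{5.2}$$

Let $P$ be the spectral projection of $\Sigma$ for the eigenvalues at most $\ell$, and let $r_0=\operatorname{rank}(I-P)$. Then $\|P\Gamma_i\|^2\le\ell$. Also, if $0\preceq S\preceq\Sigma$, the squares of the $r_0$ largest eigenvalues of $S$ sum to at most $\varepsilon$.

5.1. *A smooth part of the innovations.* Fix $0<\eta\le1/(20\kappa)$. We can write $f=(1-\eta)f_0+\eta f_1$, where $f_0$ and $f_1$ are centered densities, $f_0$ has variance at least $1-\eta$, and

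$$f_0(z)=(z-a_0)^4(a_1-z)^4g_0(z)\,1\{a_0\le z\le a_1\}$$

with $g_0$ smooth and positive on $[a_0,a_1]$.

To construct $f_0$, choose $[a_0,a_1]$ inside the interval in (C1) so that $\int_{a_0}^{a_1}zf=0$ and nearly all of the mass and variance are retained. On this interval, approximate $f$ from below in $L^1$ by functions of the displayed form. Center the approximation by a factor $e^{uz}$, where $u\to0$ as the approximation improves, and normalize it.

Accordingly, write the components of $Z_i$ as

$$z_{ik}=b_{ik}y_{ik}+(1-b_{ik})y^*_{ik},$$

with independent $b_{ik}\sim\text{Bernoulli}(1-\eta)$, $y_{ik}\sim f_0$ and $y^*_{ik}\sim f_1$. Let $\mathcal F$ be generated by the $b_{ik}$ and the $y^*_{ik}$. We shall differentiate only in the $y_{ik}$. Constants $C_\eta$ may depend on this decomposition, whereas constants $C$ do not.

Put $\Sigma_i^b=\Gamma_i\operatorname{diag}(b_i)\Gamma_i'$, and let $\circ$ denote the componentwise product. Let $\mathcal G\in\mathcal F$ be the event that

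$$\max_i\operatorname{tr}\{(\Sigma_i-\Sigma_i^b)\Sigma\}\le3\eta,\qquad\frac1n\sum_i\|\Sigma^{1/2}\Gamma_i\{(1-b_i)\circ y_i^*\}\|^2\le2.$$

Let $\Pi_i$ project $R^m$ onto the vectors that are supported on $\{k:b_{ik}=1\}$ and annihilated by $(I-P)\Gamma_i$. Define

$$N_i=\Pi_i\Gamma_i'X',\qquad B_{ij}=\Pi_i\Gamma_i'\Gamma_j\operatorname{diag}(b_j),\qquad H=1+\max_i\frac1{s_{\min}(N_i)},$$

where $s_{\min}(N)=\min_{\|c\|=1}\|Nc\|$. Given $\mathcal F$ and $\Theta$, the $j$th column of $N_i$ is $B_{ij}y_j$ plus a constant.

LEMMA 1. *The event $\mathcal G$ has probability tending to one, and on $\mathcal G$,*

$$\|B_{ij}\|\le\ell,\qquad1/(2\kappa)\le\|B_{ij}\|_F^2\le1. \tag{5.3}$$

*Let $\Theta$ be any matrix, independent of the innovations, such that each moment of $\|\Theta\|_F/\sqrt n$ is bounded. Then $E(1_{\mathcal G}H^a)$ is bounded for each fixed $a$.*

PROOF. By (5.2),

$$\operatorname{tr}\{(\Sigma_i-\Sigma_i^b)\Sigma\}\le\varepsilon+\sum_k(1-b_{ik})(\Gamma_i'P\Sigma\Gamma_i)_{kk}.$$

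The weights are at most $\ell^2\le1/n$ and sum to at most one. By Hoeffding's inequality, the last sum exceeds $2\eta$ with probability at most $e^{-2\eta^2n}$. The second quantity defining $\mathcal G$ has mean at most one and variance $O(1/n)$. This proves the first assertion.

Since $\Pi_i\Gamma_i'=\Pi_i\Gamma_i'P$, we have $\|B_{ij}\|\le\ell$. With $S_i=\Gamma_i\Pi_i\Gamma_i'$, we have $\|B_{ij}\|_F^2=\operatorname{tr}(S_i\Sigma_j^b)\le1$. The matrix $\Sigma_i^b-S_i$ lies between $0$ and $\Sigma$ and has rank at most $r_0$, so its Frobenius norm is at most $\sqrt\varepsilon$. Hence, on $\mathcal G$,

$$\operatorname{tr}(S_i\Sigma_j^b)\ge t_{ij}-\sqrt\varepsilon-6\eta\ge1/(2\kappa).$$

We next use Theorem 1.5 of Rudelson and Vershynin (2015). For a vector $y$ with independent components whose densities are bounded by $M$, it gives

$$\sup_xP(\|Ay-x\|\le t\|A\|_F)\le(CMt)^{\lfloor\|A\|_F^2/\|A\|^2\rfloor/2}.$$

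Condition on $\mathcal F$ and $\Theta$, and work on $\mathcal G$. For $A=(c_1B_{i1},\dots,c_nB_{in})$, (5.3) gives $\|A\|_F^2\ge\|c\|^2/(2\kappa)$ and $\|A\|\le\ell\|c\|$. Therefore, for $\|c\|\ge1/2$ and $u\ge C_\eta$,

$$P\{\|N_ic\|\le3/(2u)\}\le(C_\eta/u)^{3n}. \tag{5.4}$$

Put $h=\|X\Sigma^{1/2}\|_F/\sqrt n$, so that $\|N_i\|_F^2\le nh^2$. Suppose that $h\le u$ and that $\|N_ie\|\le1/u$ for some unit vector $e$. Relative to the unit ball, the ellipsoid $\{x:\|x\|^2+u^2\|N_ix\|^2\le1/4\}$ has volume

$$2^{-n}\det(I+u^2N_i'N_i)^{-1/2}\ge(3u^2)^{-n},$$

by the arithmetic–geometric mean inequality. Each point $c$ of its translate by $e$ satisfies $1/2\le\|c\|\le3/2$ and $\|N_ic\|\le3/(2u)$. Integrating (5.4) over this shell yields

$$P\{s_{\min}(N_i)\le1/u,\ h\le u\}\le(C_\eta/u)^n.$$

Finally, each moment of $1_{\mathcal G}h$ is bounded. The contribution of $y^*$ is bounded by the definition of $\mathcal G$, that of the bounded variables $y$ by Khintchine's inequality, and that of $\Theta$ by assumption. A union bound over $i$ and integration in $u$ finish the proof. $\square$

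5.2. *Integration by parts for the Gram matrix.* Let $D$ be the gradient in the variables $y_{ik}$, which we index by a single letter when convenient. For a random array $U$ that is smooth in $y$, put

$$\|U\|_{(j)}=\Big\|\sum_{l\le j}|D^lU|\Big\|_4.$$

Throughout, $\phi$ is a bounded smooth function of a symmetric matrix, with bounded derivatives. We extend it to all matrices by symmetrizing its argument.

LEMMA 2. *Let $\Theta$ be as in Lemma 1. For a symmetric random matrix $M$ and a random four-index array $U$, both smooth in $y$,*

$$\begin{aligned}|E\{1_{\mathcal G}\langle\nabla\phi(G),M\rangle\}|&\le C_\eta\|\phi\|_\infty\|M\|_{(1)},\\|E\{1_{\mathcal G}\langle\nabla^2\phi(G),U\rangle\}|&\le C_\eta\|\phi\|_\infty\|U\|_{(2)}.\end{aligned}$$

PROOF. We first bound the adjoint of $D$, working conditionally on $\mathcal F$ and $\Theta$. Let $V=-\log f_0$, and let $\rho(z)$ be the distance from $z$ to $\{a_0,a_1\}$. Then $f_0\asymp\rho^4$ and $V'^2+|V''|\le C_\eta\rho^{-2}$. Hardy's inequality on an interval gives

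$$\int\rho^{-2j}g^2f_0\le C_\eta\int\rho^{2-2j}(g^2+g'^2)f_0,\qquad j=1,2. \tag{5.5}$$

The adjoint of $D$ is $D^*v=\sum_a\{V'(y_a)v_a-\partial_av_a\}$. It satisfies

$$\partial_aD^*v=V''(y_a)v_a+D^*(\partial_av). \tag{5.6}$$

For smooth $v$ with compact support in the open cube, (5.5) and (5.6) give

$$\begin{aligned}E(D^*v)^2&=E\sum_aV''(y_a)v_a^2+E\sum_{a,a'}\partial_av_{a'}\,\partial_{a'}v_a\\&\le C_\eta E(|v|^2+|Dv|^2).\end{aligned} \tag{5.7}$$

The constant does not depend on the number of variables. By (5.5), cutting off near the boundary makes such fields dense for the norm on the right. Thus the bound (5.7) and the adjoint relation hold whenever that norm is finite.

Define the weighted norms

$$[U]_{j,t}=\Big\|1_{\mathcal G}H^t\sum_{l\le j}|D^lU|\Big\|_2.$$

By (5.3), each $s_{\min}(N_i)$ is $\ell$-Lipschitz in $y$, so $|DH|\le H^2$ almost everywhere. We claim that

$$[D^*v]_{0,t}\le C_\eta[v]_{1,t+1},\qquad[D^*v]_{1,t}\le C_\eta[v]_{2,t+2}. \tag{5.8}$$

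The first bound follows from (5.7) and the identity $H^tD^*v=D^*(H^tv)+\langle DH^t,v\rangle$. For the second, use (5.6). Its last term is handled by the first bound. Two applications of (5.5) bound the other term:

$$E\{H^{2t}V''(y_a)^2v_a^2\}\le C_\eta E\big[H^{2t+4}\{v_a^2+(\partial_av_a)^2+(\partial_a^2v_a)^2\}\big].$$

These arguments also apply to fields that are smooth only where $H<\infty$. Multiply the weight by $\min\{1,(2-H/u)_+\}$, whose gradient is at most $2H$, and let $u\to\infty$. They extend to arrays of fields by summing squares.

We now represent a perturbation of $G$ as a perturbation of $y$. Put $\Psi_i=N_i(N_i'N_i)^{-1}$. Define the field $\Lambda M$ to have $i$th block $\Psi_iM_i/2$, where $M_i$ is the $i$th column of $M$. The range of $\Psi_i$ lies in that of $\Pi_i$, so

$$X\Gamma_i\operatorname{diag}(b_i)\Psi_i=N_i'\Psi_i=I.$$

The derivative of $G$ along $\Lambda M$ is therefore exactly $M$. Hence

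$$E\{1_{\mathcal G}\langle\nabla\phi,M\rangle\}=E\{1_{\mathcal G}\phi\,D^*(\Lambda M)\}. \tag{5.9}$$

To bound $\Lambda$, drop the index $i$ and let $R=N\Psi'$, which is an orthogonal projection. We have $\|\Psi\|\le H$ and

$$\begin{aligned}\partial\Psi&=(I-R)(\partial N)\Psi'\Psi-\Psi(\partial N)'\Psi,\\\partial R&=(I-R)(\partial N)\Psi'+\Psi(\partial N)'(I-R).\end{aligned}$$

The matrix $N$ is affine in $y$. For all vectors $x$ and $\tilde x$ of the appropriate dimensions, (5.3) gives

$$\sum_a\|(\partial_aN)x\|^2\le\|x\|^2,\qquad\sum_a\|(\partial_aN)'\tilde x\|^2\le n\ell^2\|\tilde x\|^2\le\|\tilde x\|^2.$$

Each first or second derivative of $\Psi$ is a sum of boundedly many products. In each product, every differentiation index occurs in exactly one factor $\partial N$ or $(\partial N)'$, at most three factors are $\Psi$ or $\Psi'$, and the rest are projections. Summing over the indices from left to right gives $|(D^j\Psi)x|\le CH^3\|x\|$ for $j\le2$. Consequently $[\Lambda M]_{j,t}\le C[M]_{j,t+3}$ for $j\le2$.

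By (5.8), the absolute value of (5.9) is at most $C_\eta\|\phi\|_\infty[M]_{1,4}$.

For the second assertion, symmetrize $U$ within each of its two index pairs and apply (5.9) to each entry of $\nabla\phi$. This reduces the problem to the first assertion, with $M_{ij}=D^*(\Lambda U_{ij,\cdot\cdot})$. For this $M$,

$$[M]_{1,4}\le C_\eta[\Lambda U]_{2,6}\le C_\eta[U]_{2,9}.$$

Hölder's inequality and Lemma 1 remove the weights. $\square$

5.3. *The likelihood ratio.* The constant in Lemma 2 is not sharp, so we use that lemma only for remainders. The leading term is identified by the next lemma. We write $E_s$ for expectation in the model that defines $\mathsf P_s$.

LEMMA 3. *For fixed $\eta$, uniformly in $\phi$ and $s\in[0,1]$,*

$$\big|E_s\big[1_{\mathcal G}\{\langle\nabla\phi,K\rangle-\phi\,(\Delta-s\mathcal I_n)\}\big]\big|\le\{C\sqrt\eta+o(1)\}\|\phi\|_\infty.$$

PROOF. Let

$$\tau(z)=f_0(z)^{-1}\int_z^{a_1}uf_0(u)\,du$$

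be the Stein kernel of $f_0$. It is smooth on $[a_0,a_1]$, it satisfies $V'\tau-\tau'=z$, and its mean is the variance of $f_0$. Put $\nu=E(b_{ik}y_{ik}^2)\in[(1-\eta)^2,1]$. Let $c_{ij}=K_{ij}/t_{ij}$ for $i\ne j$ and $c_{ii}=0$, so that $|c_{ij}|\le C/n$. Define

$$x_i=\sum_jc_{ij}X_j,\qquad W_i=\nu^{-1}\operatorname{diag}\{b_{ik}\tau(y_{ik})\}_k,\qquad Q_i=\Gamma_iW_i\Gamma_i'P.$$

Then $EW_i=I$, and $x_i$ is independent of the innovations of row $i$.

Take the field $v$ with blocks $v_i=W_i\Gamma_i'Px_i/2$. The derivative of $G$ along $v$ is $A+A'$, where $A_{il}=X_l'Q_ix_i/2$. Moreover,

$$D^*v=\frac12\sum_{i,j}c_{ij}\tilde Y_i'X_j,\qquad\tilde Y_i=\nu^{-1}P\Gamma_i(b_i\circ y_i).$$

Integration by parts gives $E_s\{1_{\mathcal G}\langle\nabla\phi,A+A'\rangle\}=E_s(1_{\mathcal G}\phi\,D^*v)$. By Lemma 2, it remains to prove that

$$\|K-A-A'\|_{(1)}\to0,\qquad\|\Delta-s\mathcal I_n-D^*v\|_2\le C\sqrt\eta+o(1). \tag{5.10}$$

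Put $\Sigma_+=\Sigma+P_L/q$. Then $\operatorname{Cov}(X_l)\preceq\Sigma_+$ and $\operatorname{Cov}(x_i)\preceq C\Sigma_+/n$. Since $1/q\le\ell$,

$$\|\Sigma_+^{1/2}\Gamma_i\|_F^2\le2,\qquad\|\Sigma_+^{1/2}P\Gamma_i\|^2\le2\ell^2,\qquad\|\Sigma_+^{1/2}Q_i\Sigma_+^{1/2}\|_F\le C_\eta\ell. \tag{5.11}$$

Condition on all the variables $b_i,y_i,y_i^*$ of row $i$. Then $2A_{il}$ is a quadratic form in independent standardized variables. When $l=i$, it also contains the linear term $Y_i'Q_ix_i$, for which $\|\Sigma_+^{1/2}Q_i'Y_i\|\le C_\eta\ell\|\Gamma_i'Y_i\|$. By (5.1) and (5.11), $2A_{il}$ differs from its conditional mean by at most $C_\eta\ell/\sqrt n$ in $L^4$. That conditional mean is

$$\sum_k(W_i)_{kk}(\Gamma_i'PF_{il}\Gamma_i)_{kk},\qquad F_{il}=c_{il}\Sigma_l+s(cK)_{il}P_L/q.$$

It is a sum of independent terms, and its centered $L^4$ norm is at most

$$C_\eta\|\Gamma_i'PF_{il}\Gamma_i\|_F\le C_\eta\ell/n.$$

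Since $\|(I-P)\Sigma_i\|_F\le\sqrt\varepsilon$, its expectation is

$$\operatorname{tr}(\Sigma_iPF_{il})=c_{il}t_{il}+O(\sqrt\varepsilon/n).$$

The diagonal of $K$ has Frobenius norm $O(n^{-1/2})$. Minkowski's inequality, applied to the sum of squared entries, now gives

$$\|K-A-A'\|_{(0)}\le C_\eta(\sqrt\varepsilon+\sqrt n\,\ell)\to0.$$

Differentiating $A_{il}$ through $X_l$, $x_i$ and $W_i$ in turn gives

$$|DA_{il}|\le\|\Sigma_+^{1/2}Q_ix_i\|+\frac{C_\eta\ell}{\sqrt n}\|\Gamma_i'X_l\|+C_\eta\Big\{\sum_k(\Gamma_i'X_l)_k^2(\Gamma_i'Px_i)_k^2\Big\}^{1/2}.$$

The first two terms have $L^4$ norm at most $C_\eta\ell/\sqrt n$. The same holds for the third, by the Minkowski and Hölder inequalities, because

$$\|(\Gamma_i'Px_i)_k\|_8\le C\ell/\sqrt n,\qquad\sum_k\|(\Gamma_i'X_l)_k\|_8^2\le C.$$

Summing over the $n^2$ entries proves the first part of (5.10).

For the second part, write

$$2(\Delta-D^*v)=\sum_{i,j}c_{ij}(Y_i-\tilde Y_i)'Y_j+\sum_{i,j}c_{ij}(2Y_i-\tilde Y_i)'\Theta_j+\sum_{i,j}c_{ij}\Theta_i'\Theta_j.$$

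In the first sum, terms with different unordered pairs of indices are uncorrelated. Since $E(z_{ik}-b_{ik}y_{ik}/\nu)^2=1/\nu-1\le3\eta$, the second moment of this sum is at most

$$C\max_iE\|\Sigma^{1/2}(Y_i-\tilde Y_i)\|^2\le C(\varepsilon+\eta).$$

The second sum has second moment at most $Cq^{-1/2}\operatorname{tr}(cKc)\to0$. The third has mean $2s\mathcal I_n$ and variance $2s^2\operatorname{tr}(cKcK)/q\to0$. This proves (5.10). $\square$

PROOF OF THEOREM 3. The heat equation for the normal matrix $\Theta$ gives

$$\frac d{ds}E_s(1_{\mathcal G}\phi)=E_s\{1_{\mathcal G}\langle\nabla\phi,K\rangle\}+E_s\{1_{\mathcal G}\langle\nabla^2\phi,U\rangle\},$$

where $U_{ik,jl}=2K_{ij}G^L_{kl}/q$ and $G^L=XP_LX'$.

We have $\operatorname{tr}(P_L\Sigma)\le\sqrt q$. By (5.1), the diagonal entries of $G^L$ are $O(\sqrt q)$ in $L^4$, and the other entries are $O(1)$. Also,

$$|DG^L|^2\le4n\sum_i\|\Sigma^{1/2}P_LX_i\|^2,\qquad|D^2G^L|^2\le4n^2.$$

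As $\|K\|_F\le\kappa$, it follows that $\|U\|_{(2)}\le C\sqrt{n/q}\to0$. Lemmas 2 and 3 yield

$$\Big|\frac d{ds}E_s(1_{\mathcal G}\phi)-E_s\{1_{\mathcal G}\phi\,(\Delta-s\mathcal I_n)\}\Big|\le\{C\sqrt\eta+o(1)\}\|\phi\|_\infty. \tag{5.12}$$

Let $g$ be a smooth function on $R$ with compact support. Apply Lemma 3 at $s=0$ to $\phi=g(\Delta)$, for which $\langle\nabla\phi,K\rangle=\mathcal I_ng'(\Delta)$. Letting $n\to\infty$ and then $\eta\to0$ gives

$$E_0\{\mathcal Ig'(\Delta)-\Delta g(\Delta)\}\to0.$$

Since $E_0\Delta^2=\mathcal I_n$, the sequence $\Delta$ is tight. Stein's characterization identifies its limit as $N(0,\mathcal I)$.

Next apply (5.12) to

$$\phi_s=\phi\,g(\Delta)\exp\{(1-s)\Delta-(1-s^2)\mathcal I_n/2\}.$$

Here $\partial_s\phi_s=-(\Delta-s\mathcal I_n)\phi_s$, so the leading terms in the derivative of $E_s(1_{\mathcal G}\phi_s)$ cancel. Integrate over $[0,1]$, let $n\to\infty$, and then let $\eta\to0$. We obtain

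$$\sup_{\|\phi\|_\infty\le1}\big|E_1\{\phi\,g(\Delta)\}-E_0\{\phi\,g(\Delta)e^{\Delta-\mathcal I_n/2}\}\big|\to0.$$

Smooth functions determine the total variation norm. Hence

$$E_0\big|g(\Delta)\{d\mathsf P_1/d\mathsf P_0-e^{\Delta-\mathcal I_n/2}\}\big|\to0.$$

Since $g$ is arbitrary and $\Delta$ is tight, the expansion follows. $\square$

5.4. *Bounds on power.* We return to two samples and stack them into $X$. With $\operatorname{tr}(\Sigma^2)=1$, we have $\sigma_n\asymp1/n$ and $\lambda_1=d^{-1/2}$.

PROOF OF THEOREM 1. Take $K$ constant on the four blocks determined by the samples, with values

$$\frac{2\theta}{\sigma_n}\begin{pmatrix}\dfrac{\operatorname{tr}(\Sigma_1^2)}{n_1(n_1-1)}&-\dfrac{\operatorname{tr}(\Sigma_1\Sigma_2)}{n_1n_2}\\[3mm]-\dfrac{\operatorname{tr}(\Sigma_1\Sigma_2)}{n_1n_2}&\dfrac{\operatorname{tr}(\Sigma_2^2)}{n_2(n_2-1)}\end{pmatrix}.$$

By the Cauchy–Schwarz inequality, $K$ is nonnegative definite. The same inequality and (C2) bound all three traces away from zero, so Theorem 3 applies.

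The rows of $\Theta$ are constant within each sample. They define a prior on $(\mu_1,\mu_2)$ under which

$$\delta^\circ=\mu_1-\mu_2\sim N(0,\theta\sigma_nP_L/q).$$

Substitution gives $\Delta=\theta T_n/\sigma_n$ and $\mathcal I_n=\theta^2$. An invariant test is a function of $G$. By Theorem 3, Le Cam's first and third lemmas, and the Neyman–Pearson lemma,

$$\limsup E\beta_n(\delta^\circ)\le\Phi(\theta-\xi_\alpha). \tag{5.13}$$

Now fix $\eta$. Take $\Theta=e\delta'$, where $e$ is the indicator vector of the first sample and $\|\delta\|\le1$. Put $\tilde\beta(\delta)=E\{1_{\mathcal G}\phi(G)\}$. The derivative of $G$ with respect to $\delta$ in a direction $x$ is $e(Xx)'+(Xx)e'$. For $\|\phi\|_\infty\le1$, Lemma 2 therefore gives

$$|\partial_x\tilde\beta(\delta)|\le C_\eta n\{(x'\Sigma x)^{1/2}+|\delta'x|\}. \tag{5.14}$$

Integrated along a curve, this is a total variation bound. The integrated bound thus holds for every measurable test. For the given test, $\sup_\delta|\tilde\beta(\delta)-\beta_n(\delta)|\le P(\mathcal G^c)\to0$.

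Put $R=(\theta\sigma_n)^{1/2}$ and write $\delta^\circ=R^\circ\omega$, where $\omega$ is uniform on the unit sphere of $L$. Then $E|R^\circ-R|\le C(nq)^{-1/2}$ and $P(R^\circ>1)\to0$. By (5.14), the radial Lipschitz constant of $\tilde\beta$ is $O(n)$. Thus

$$E|\beta_n(R^\circ\omega)-\beta_n(R\omega)|\le C_\eta\sqrt{n/q}+o(1)\to0,$$

and (5.13) proves (a).

Along the sphere, $\delta'x=0$. By (5.14), the map $\omega\mapsto\tilde\beta(R\omega)$ has geodesic Lipschitz constant at most $C_\eta(n/\sqrt d)^{1/2}$. A function with Lipschitz constant $l$ on this sphere exceeds its mean by $u$ with probability at most $\exp\{-(q-2)u^2/(2l^2)\}$; see Ledoux (2001). Together with (a), this gives (b).

For (c), take $L=R^p$. The Lipschitz constant tends to zero, so the supremum of the power differs from its average by $o(1)$. $\square$

PROOF OF COROLLARY 1. Average the test over a Haar rotation of the data. The result is a function of $G$ with size at most $\alpha+o(1)$. Use the prior above, with $L=R^p$ and with some $\theta'>\theta$ in place of $\theta$.

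By Theorem 3, the average power is at most $\Phi(\theta'-\xi_\alpha)+o(1)$. The prior probability that $\|\mu_1-\mu_2\|^2\ge\theta\sigma_n$ tends to one, so the infimal power obeys the same bound. Let $\theta'\downarrow\theta$. $\square$

PROOF OF THEOREM 4. For (a), integrate (5.14) along the segment from $0$ to $\delta$. In the original scale, this gives

$$|\beta_n(\delta)-\beta_n(0)|\le C_\eta\,n(\|\delta\|+\|\delta\|^2)/\sqrt p+o(1)\to0.$$

For (b), when $p\ge n^2$, reject for $T_n>\|\delta\|^2/2$ and apply Chebyshev's inequality.

When $p<n^2$, use (4.1). The components of $U_a$ are i.i.d., with variance $3/2$ and third moment $\gamma=\frac34\int z^3f\ne0$. Hence $Ew=k\gamma(1,\dots,1)'$. By (5.1),

$$E\|w\|^2\le Cnp^2,\qquad\operatorname{Var}(w'\delta)\le Cnp\|\delta\|^2.$$

Since $w$ and $\hat\delta$ are independent, $w'(\hat\delta-E\hat\delta)=O_p(p)$ under both hypotheses. Also,

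$$|w'\delta|=k|\gamma|\sqrt p\,\|\delta\|\{1+o_p(1)\},$$

which is of larger order than $p$. Rejecting for $|w'\hat\delta|>k|\gamma|\sqrt p\,\|\delta\|/2$ proves (b). $\square$

5.5. *Necessity of the spectral condition.* We construct a statistic that is correlated with $T_n$ but is asymptotically unaffected by the shift. It subtracts the background trace from a Gram matrix, an idea also used by Aoshima and Yata (2018) and Wang (2026). Auxiliary notation in this subsection is local.

PROOF OF THEOREM 2. Scale so that $\operatorname{tr}(\Sigma^2)=1$. Since (3.1) fails, we may work along a subsequence on which

$$\sum_r\lambda_r^2\min(1,\sqrt n\lambda_r)\ge c>0. \tag{5.15}$$

Off the subsequence we use the constant test.

Put $k=\lfloor\min(n_1,n_2)/8\rfloor$. For $a\le2k$, define

$$U_a=\sum_{i=1}^2\Big(\frac n{2n_i}\Big)^{1/2}(X_{i,2a-1}-X_{i,2a}).$$

These vectors are i.i.d. They have the form $\bar\Gamma\xi_a$, where $\bar\Gamma\bar\Gamma'=\Sigma$ and $\xi_a$ has independent standardized components. Let $U$ have rows $U_1,\dots,U_k$. Let $P$ be the spectral projection of $\Sigma$ for the eigenvalues at most $n^{-1/2}$, and put

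$$R=UPU'-\operatorname{tr}(P\Sigma)I.$$

We first show that $E\|R\|\le C\sqrt n$. The diagonal part satisfies this bound by (5.1). For the rest we use inequality (1.4) of Vershynin (2011). If $\Xi$ has at most $n$ columns and independent centered entries with bounded eighth moments, then for any fixed matrix $B$,

$$E\|B\Xi\|\le C(\sqrt n\|B\|+\|B\|_F).$$

By averaging over random subsets, the expected norm of the off-diagonal part of $R$ is at most $4\max_AE\|U_APU_{A^c}'\|$, where $U_A$ consists of the rows indexed by $A$. Condition on $U_A$ and take $B=U_AP\bar\Gamma$. We have $E\|B\|_F^2\le n$, and a second application of the inequality gives $E\|B\|\le C$. This proves the bound.

In addition, $E\|UP\Sigma U'\|_F^2\le Ck+k^2\operatorname{tr}(P\Sigma^4)\le Cn$. For a large constant $b$, the event

$$\mathcal E=\{\|R\|\le b\sqrt n,\ \|UP\Sigma U'\|_F^2\le bn\}$$

therefore has probability at least $1-C/b$. Define

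$$J=UU'+\{(b+1)\sqrt n-\operatorname{tr}(P\Sigma)\}I.$$

Set $Q=U'J^{-1}U$ if $J\succeq\sqrt nI$, and $Q=0$ otherwise. Put $v=\|\Sigma^{1/2}Q\Sigma^{1/2}\|_F^2$. On $\mathcal E$,

$$U(I-P)U'+\sqrt nI\preceq J\preceq U(I-P)U'+(2b+1)\sqrt nI. \tag{5.16}$$

Splitting $\Sigma=P\Sigma+(I-P)\Sigma$ then shows that, on $\mathcal E$,

$$\sqrt v=\|J^{-1/2}U\Sigma U'J^{-1/2}\|_F\le\sqrt b+1.$$

Let $e_r$ be orthonormal eigenvectors of $\Sigma$, and put $w_r=Ue_r$. Since $E\|w_r\|^4\le Ck^2\lambda_r^2$, we can fix $b$ so that $E(1_{\mathcal E}\|w_r\|^2)\ge k\lambda_r/2$ for all $r$. Moreover,

$$E(w_r'w_l)^2\le k^2\lambda_r^21\{r=l\}+Ck\lambda_r\lambda_l,\qquad\operatorname{tr}\{(I-P)\Sigma\}\le\sqrt n.$$

Thus (5.16) gives $E(1_{\mathcal E}w_r'Jw_r)\le C(n^2\lambda_r^2+n^{3/2}\lambda_r)$. For $\lambda_r>0$, the Cauchy–Schwarz inequality yields

$$E(1_{\mathcal E}w_r'J^{-1}w_r)\ge\frac{\{E(1_{\mathcal E}\|w_r\|^2)\}^2}{E(1_{\mathcal E}w_r'Jw_r)}\ge c\min(1,\sqrt n\lambda_r).$$

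Multiply by $\lambda_r^2$, sum over $r$ and use (5.15). Since $Q\succeq0$ and $v$ is bounded on $\mathcal E$,

$$E\{(1+v)^{-1/2}\operatorname{tr}(Q\Sigma^2)\}\ge c>0. \tag{5.17}$$

Let $\hat v$ be the average of $(U_a'QU_{a'})^2$ over distinct $a,a'\in\{k+1,\dots,2k\}$. Given $U$, it has mean $v$ and variance $O(v^2/k)$. Let $T_n(Q)$ be the Chen–Qin statistic with inner product $x'Qy$, computed from the observations not used in any $U_a$. At least half of each sample remains. The statistic

$$S_n=\frac{T_n(Q)}{\sigma_n\sqrt{1+\hat v}}$$

is invariant. Let $\tilde S_n$ be the same ratio with $v$ in place of $\hat v$. Under $H_0$, $\tilde S_n$ is bounded in $L^2$ and $S_n-\tilde S_n=o_p(1)$.

Given the observations used in the $U_a$, only identical pairs contribute to the null covariance of $T_n(Q)$ and $T_n$. That covariance equals

$$2\operatorname{tr}\Big[Q\Big\{\frac{\Sigma_1^2}{n_1(n_1-1)}+\frac{\Sigma_2^2}{n_2(n_2-1)}+\frac{\Sigma_1\Sigma_2+\Sigma_2\Sigma_1}{n_1n_2}\Big\}\Big]\ge\frac2{n^2}\operatorname{tr}(Q\Sigma^2).$$

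By (5.17), $E(\tilde S_nT_n/\sigma_n)\ge c>0$. The variables $T_n^2/\sigma_n^2$ are uniformly integrable, because they have mean one and converge in law to $\chi_1^2$. Along a further subsequence, therefore,

$$(T_n/\sigma_n,S_n)\xrightarrow{d}(\zeta,S),\qquad\zeta\sim N(0,1),\quad ES^2<\infty,\quad E(\zeta S)>0. \tag{5.18}$$

Now add to the first sample a uniformly directed shift with $\|\delta\|^2=\theta\sigma_n$. This leaves $Q$ and $\hat v$ unchanged. It adds $\delta'Q\delta$ to $T_n(Q)$, together with a centered term whose conditional variance is at most $C\delta'Q\Sigma Q\delta/n$.

Since $\operatorname{tr}\Sigma\le\sqrt p$, we have $\|Q\|\le1+\sqrt{p/n}$. As $Q$ has rank at most $n$,

$$\operatorname{tr}Q\le n+\sqrt{np}=o(p),\qquad\operatorname{tr}(Q\Sigma Q)\le\|Q\|\sqrt{nv}\le2\sqrt{pv}.$$

Because $E(\delta\delta')=\theta\sigma_nI/p$, the shift changes $S_n$ by $o_p(1)$. The limit in (5.18) thus becomes $(\zeta+\theta,S)$. Call its law $\mathsf Q_\theta$.

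Suppose that the theorem is false. Apply this supposition to the invariant tests $g(T_n/\sigma_n,S_n)$, with $g$ continuous, and then approximate. For every $\theta>0$ and every measurable $g:R^2\to[0,1]$, we obtain

$$\int g\,d\mathsf Q_\theta\le\Phi(\theta-\xi_\alpha),\qquad\text{where }\ \alpha=\int g\,d\mathsf Q_0.$$

The right side is concave in $\alpha$, with slope $e^{\theta\xi_\alpha-\theta^2/2}$. It is attained by rejecting when the first coordinate exceeds $\xi_\alpha$. Hence, for each $x$, the measure $\mathsf Q_\theta-e^{\theta x-\theta^2/2}\mathsf Q_0$ is nonnegative where the first coordinate exceeds $x$, and nonpositive elsewhere. Letting $x$ vary shows that

$$d\mathsf Q_\theta=e^{\theta\zeta-\theta^2/2}\,d\mathsf Q_0.$$

The second marginal of $\mathsf Q_\theta$ does not depend on $\theta$. Thus $E(Se^{\theta\zeta-\theta^2/2})=ES$ for all $\theta>0$. Differentiation at zero gives $E(\zeta S)=0$, which contradicts (5.18). $\square$
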